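\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}

\title{Exact Invariances for Neural Networks:\\ A Sharp Barron Theorem for All Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact invariance can be enforced efficiently in regression over a fixed finite-dimensional feature space, whatever the compact group \citep{stjj26}. We study the same question for neural networks, whose features are learned. Our algorithm takes a two-layer network and any compact group of orthogonal $d\times d$ matrices, accessed through Haar samples. It returns an exactly invariant, real-analytic network within $L^2$ distance $\eps$ of the full group average. The guarantee holds simultaneously for all sub-Gaussian input distributions smoothed by Gaussian noise of level $\sigma$. When the weights, $1/\sigma$ and $1/\eps$ are polynomial in $d$, the cost per neuron is $d^{O(\sigma^{-2}\log(1/\eps))}$, independently of the group. For ReLU networks, projecting onto invariant polynomials costs $d^{\poly(1/\eps)}$. We show that our exponent is optimal, in both $\sigma$ and $\eps$, among networks with equivariant layers of any depth. For Gaussian inputs we remove the dimension from the width, and for bounded frequencies we obtain width $\eps^{-2-o(1)}$, nearly Barron's rate for unconstrained networks. The main construction replaces the orbit of a neuron by a single neuron with a matrix-valued preactivation.
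\end{abstract}

\noindent\textbf{Keywords:} exact invariance, equivariant networks, Barron functions, smoothed analysis

\tableofcontents

\section{Introduction}

A network that ought to respect a symmetry can be trained without constraints and then averaged over the group. If the target and the input distribution are invariant, averaging never increases the squared risk. The average is rarely computable, however. Sampling group elements gives approximate invariance only, and a fixed averaging scheme that is exact on all polynomials must use every element of a finite group \citep{tw25}. Canonicalization is exact, but for common groups it cannot be continuous \citep{dls24}. When both exactness and smoothness matter, one uses equivariant layers and hopes that a network of moderate size can match the average.

\citet{stjj25,stjj26} justified this hope for linear models. They compute the invariant part of a finite-dimensional feature space in time polynomial in its dimension, first for finite groups and then for all compact groups. Neural networks are useful because they avoid such a space. Even for Gaussian inputs, approximating one ReLU neuron to accuracy $\eps$ takes polynomials of degree $\eps^{-\Omega(1)}$, and other fixed feature families are also very large \citep{ys19}. By contrast, $O(\eps^{-2})$ adaptive neurons approximate any function of bounded Barron norm, in any dimension \citep{barron93}. We ask how much of this advantage survives when the network must be exactly invariant.

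\subsection{Our Contributions}

We answer the question for sub-Gaussian inputs that contain independent Gaussian noise of level $\sigma$, as in smoothed analysis \citep{st04}. The answer is governed by the quantity
\[
k:=\sigma^{-2}\log(1/\eps).
\]

\paragraph{Exact invariance with learned features.}
Our first result applies to a trained network and needs no knowledge of the group beyond random samples.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:nets}]
Let $G\le O(d)$ be any compact group, and let $h$ be a two-layer ReLU network of path norm one. In time $(d/(\sigma\eps))^{O(k)}$ per neuron, up to logarithmic factors, one can construct an exactly $G$-invariant analytic network that is $\eps$-close to the group average of $h$.
\end{theorem}

At a fixed noise level, this lowers the exponent from a power of $1/\eps$ to $\log(1/\eps)$. The result covers every Lipschitz activation. It also gives a quasi-polynomial algorithm for constant-depth tanh networks with bounded $\ell_1$ weights above the first layer.

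\paragraph{A matching lower bound.}
The remaining overhead cannot be removed by a better choice of equivariant layers.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
For some finite group and some admissible input distribution, every equivariant network that $\eps$-approximates the group average of a certain single neuron has width $d^{\Omega(k)}$, regardless of its depth.
\end{theorem}

The worst-case width is therefore $d^{\Theta(k)}$ when the other parameters are polynomial in $d$.

\paragraph{Dimension-free rates.}
For standard Gaussian inputs, Theorem~\ref{thm:gauss} gives widths that depend on neither the group nor the dimension. They are $\eps^{-O(\log(1/\eps))}$ for ReLU networks and $\eps^{-2-o(1)}$ for networks with bounded frequencies.

\paragraph{Tools and ideas.}
Consider a Fourier neuron $e^{i\ip wx}$, and the fraction of group elements that move $w$ by at most $O(\sqrt k)$. If this fraction is small, the average of the neuron is negligible. Otherwise the approximate stabilizer of $w$ is large, an analogue of the bounded-index condition that \citet{stjj26} use for symmetry discovery. It need not be a subgroup, so we cannot sum over its cosets. We use it to glue together local Taylor expansions of degree $O(k)$ along the orbit. The result lies near a small, computable representation of $G$, and compressing the preactivation to that representation gives an exactly invariant neuron.

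\section{Related Work}

Invariant linear and polynomial models can be computed from linear constraints \citep{fww21,stjj25,stjj26}, and \citet{diaz25} give fast bases for particular groups. We use the constraint method as a subroutine.

Equivariant networks are universal in many settings \citep{yarotsky22,maron19}. \citet{siegel26} prove quantitative rates for specific groups, with exponents that depend on the dimension of the quotient. The closest work to ours is that of \citet{lawrence22}, who proves Barron-type theorems for the rotation group and for permutation groups, where the size depends on the orbit structure of the target. To our knowledge, no earlier result gives quasi-polynomial size for all compact groups.

Several ingredients come from elsewhere. Algorithm~\ref{alg:sweep} is a form of the tensor-train decomposition \citep{oseledets11}. Its compatibility with symmetry is well known \citep{spv10,sv22}, and \citet{nigam20} alternate equivariant tensor products with principal-component truncation. Integrating by means of a compressed multiplication operator underlies Gauss quadrature \citep{gw69} and the fuzzy sphere \citep{madore92}. Our error estimate for it is the usual Galerkin argument \citep{lubich08}, and matrix activations appear in \citet{batatia24}.

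The lower bound adapts the parity construction of \citet{cfi92} and the expansion argument of \citet{bw01}. Related constructions give lower bounds for symmetric circuits \citep{ad17,dps26}. Here the obstruction must persist for sub-Gaussian inputs, under noise, and for a single neuron.

\section{Problem Statement}

\paragraph{Inputs and predictors.}
For $\sigma\in(0,1]$, let $\cP_\sigma$ be the set of distributions $\mu$ on $\R^d$ such that, for all $u\in\R^d$ and $p\ge2$,
\begin{equation}\label{eq:class}
\bigl(\E_\mu|\ip ux|^p\bigr)^{1/p}\le\sqrt p\,\|u\|,
\qquad
\bigl|\E_\mu e^{i\ip ux}\bigr|\le e^{-\sigma^2\|u\|^2/2}.
\end{equation}
The first condition says that $\mu$ is sub-Gaussian and fixes the scale. The second holds whenever $x$ is a signal plus independent $N(0,\sigma^2I)$ noise. In particular, $N(0,I)\in\cP_1$. The distribution need not be known or invariant. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and assume $0<\eps<1/3$.

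A \emph{cosine network} with mass $B$ and bandwidth $R\ge2$ is a function
\[
h(x)=\sum_{j=1}^q a_j\cos(\ip{w_j}x+b_j),\qquad \sum_j|a_j|\le B,\quad \|w_j\|\le R.
\]
Other activations will be reduced to this one.

\paragraph{Group actions and sampling.}
Let $G$ be a closed subgroup of $O(d)$. We write $\E_g$ for the Haar expectation, $\|\cdot\|_G$ for the norm of $L^2(G)$, and $\bar h(x):=\E_g h(gx)$. Following \citet{stjj26}, we assume an oracle for independent Haar samples and work in exact real arithmetic. We allow symmetric eigendecomposition at polynomial cost. The goal is a function $\psi$ close to $\bar h$ with $\psi(gx)=\psi(x)$ for \emph{every} $g\in G$ and \emph{every} $x\in\R^d$.

\paragraph{Equivariant networks.}
An \emph{equivariant network of width $W$} is a finite sequence of layers $z_0(x)=x,z_1(x),z_2(x),\dots$. Each layer after the input takes values in an orthogonal representation of dimension at most $W$, and is obtained in one of two ways:
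\begin{enumerate}
\item[(L1)] by applying an equivariant polynomial map of degree at most two to the earlier layers;
\item[(L2)] by applying an arbitrary function $\R\to\R$ to the entries of an earlier layer whose coordinates $G$ permutes, or to the eigenvalues of an earlier layer of symmetric matrices on which $G$ acts by orthogonal conjugation.
\end{enumerate}
The last layer is an invariant scalar. These operations include group convolutions, higher-order graph layers, tensor products, gates, norm nonlinearities and softmax attention.

A \emph{matrix neuron of size $N$} is a function $\one^\top\cos(J(x)+bI)\one$. Here $J$ is a linear map into the symmetric $N\times N$ matrices, $\one$ is a unit vector, and some orthogonal representation $\rho$ satisfies
\begin{equation}\label{eq:neuron}
J(gx)=\rho(g)J(x)\rho(g)^\top,\qquad \rho(g)\one=\one .
\end{equation}
A linear combination of matrix neurons is exactly invariant and analytic, and is an equivariant network of width at most $N^2$.

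\section{Main Results}

We first construct the invariant network, then prove that its size is optimal, and finally specialize to Gaussian inputs. Full proofs are in Appendix~\ref{app:proofs}.

\subsection{Exact Invariance for Two-Layer Networks}

We need a small representation that captures polynomials of high degree on one orbit. Algorithm~\ref{alg:sweep} builds it one degree at a time. Its expectations are projections onto fixed subspaces, which are computed exactly from a few Haar samples (Lemma~\ref{lem:avg}).

\begin{algorithm}[ht]
\caption{Orbit Features}\label{alg:sweep}
\begin{algorithmic}[1]
\REQUIRE Orthogonal representation $\pi$, unit vector $y$, degree $T$, threshold $\tau$
\STATE Let $\rho_0$ be the trivial representation and $u_0\gets1$
\FOR{$j=1,\dots,T$}
\STATE $\pi_j\gets\rho_{j-1}\otimes\pi$, \quad $v_j\gets u_{j-1}\otimes y$, \quad $C_j\gets\E_g\,\pi_j(g)v_jv_j^\top\pi_j(g)^\top$
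\STATE $Q_j\gets$ orthonormal eigenvectors of $C_j$ for all eigenvalues greater than $\tau$
\STATE $\rho_j(g)\gets Q_j^\top\pi_j(g)Q_j$, \quad $u_j\gets Q_j^\top v_j$
\ENDFOR
\STATE \textbf{return} the span $U\subset L^2(G)$ of $1$ and the coordinates of $g\mapsto\rho_T(g)u_T$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sweep}
The space $U$ is stable under left translation, and $\dim U\le1+1/\tau$. Let $P$ be the orthogonal projection onto $U$. For every real or complex tensor $F$ of order $T$, the function $f(g)=\ip F{(\pi(g)y)^{\otimes T}}$ satisfies $\|f-Pf\|_G\le T\sqrt\tau\,\|F\|$, where $\|F\|$ is the Frobenius norm.
\end{proposition}

We use the parameters
\begin{equation}\label{eq:param}
\begin{gathered}
r^2=2\sigma^{-2}\log(4/\eps^2),\qquad R_1=\lceil\max(R,r)\rceil,\qquad D=\lceil44r^2\rceil,\\
T=84R_1^2+D,\qquad \sqrt\tau=\frac{\eps}{4Te^D(6R_1\sqrt{Dd})^{D+1}} .
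\end{gathered}
\end{equation}
Note that $D=O(k)$. The measure of the approximate stabilizer of $w$ is
\[
\kappa(w):=\Pr_g\bigl[\|gw-w\|\le r\bigr].
\]

\begin{algorithm}[ht]
\caption{Exact Symmetrization of a Neuron}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Neuron $\cos(\ip wx+b)$ with $\|w\|\le R$, and the parameters \eqref{eq:param}
\STATE Estimate $\kappa(w)$ within $\eps^2/4$ by sampling; if the estimate is at most $\eps^2/2$, \textbf{return} $0$
\STATE $\pi(g)\gets1\oplus g$, \quad $y\gets\bigl(y_0,\ w/(\sqrt2R_1)\bigr)$ with $y_0>0$ and $\|y\|=1$
\STATE $U\gets$ Orbit Features$(\pi,y,T,\tau)$, with real orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_N)^\top$
\STATE $J(x)\gets\E_g\ip{gw}x\,\varphi(g)\varphi(g)^\top$, \quad $\one\gets\E_g\varphi(g)$
\STATE \textbf{return} $x\mapsto\one^\top\cos(J(x)+bI)\one$
\end{algorithmic}
\end{algorithm}

Write $s_x(g):=\ip{gw}x$. Then $J(x)$ is the matrix of the operator $f\mapsto P(s_xf)$ on $U$, and $\one$ represents the constant function $1$. The next proposition is the core of the paper.

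\begin{proposition}\label{prop:core}
Let $\mu\in\cP_\sigma$ and $\|w\|\le R$.
\begin{enumerate}
\item[(a)] If $\kappa(w)\le3\eps^2/4$, then $\E_{x\sim\mu}\bigl|\E_ge^{is_x(g)}\bigr|^2\le\eps^2$.
\item[(b)] If $\kappa(w)\ge\eps^2/4$, then $\E_{x\sim\mu}\bigl\|e^{iJ(x)}1-e^{is_x}\bigr\|_G^2\le\eps^2$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
Let $G\le O(d)$ be compact, and let $h$ be a cosine network with $q$ neurons, mass $B$ and bandwidth $R$. Applying Algorithm~\ref{alg:main} to each neuron takes time $q\,(dRk)^{O(k)}\log(2q/\delta)$. With probability at least $1-\delta$, the resulting function $\psi$ is a linear combination of at most $q$ matrix neurons of size $(dRk)^{O(k)}$, hence exactly $G$-invariant, and
\[
\|\psi-\bar h\|_\mu\le\eps B\qquad\text{for every }\mu\in\cP_\sigma .
\]
Moreover, on all of $\R^d$, we have $|\psi|\le B$ and $\psi$ is Lipschitz with constant $\sum_j|a_j|\,\|w_j\|$. The implied constants are universal.
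\end{theorem}

The last two bounds are the usual ones for $h$ itself, so the conversion preserves them.

\paragraph{Proof sketch for Proposition~\ref{prop:core}.}
Distant frequencies are almost orthogonal in $L^2(\mu)$, which gives (a). For (b), center a polynomial bump at each point of the orbit. By homogeneity, the bumps integrate to a constant and so form a partition of unity. Since $\kappa(w)$ is large, the constant is at least $e^{-O(k)}$. On each bump, a Taylor expansion of degree $O(k)$ is accurate enough to compensate for dividing by it. Proposition~\ref{prop:sweep} puts the glued function close to $U$. This function almost solves $\partial_tf=is_xf$, so it is close to the solution $e^{itJ(x)}1$ of the compressed equation.

\begin{corollary}\label{cor:nets}
With probability at least $1-\delta$, one can construct a linear combination $\psi$ of matrix neurons with $\sup_{\mu\in\cP_\sigma}\|\psi-\bar h\|_\mu\le\eps$ in both of the following cases.
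\begin{enumerate}
\item[(a)] $h(x)=\sum_{j\le q}a_j\eta_j(\ip{u_j}x)$, where $\sum_j|a_j|\le1$, $\|u_j\|\le1$, and each $\eta_j$ is $1$-Lipschitz and can be evaluated. The time is $q\,(d/(\sigma\eps))^{O(k)}\log(2q/\delta)$.
\item[(b)] $h$ is a tanh network of constant depth with $q$ neurons. Its first-layer weight vectors have norm at most $R$, and the weights and bias of each later unit have $\ell_1$ norm $O(1)$. For fixed $\sigma$, the time is $\exp\bigl(\log^{O(1)}(dqR/\eps)\bigr)\log(2/\delta)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Learning]
Suppose that $\mu$ and the regression function $f^\star$ are invariant. Averaging is then an orthogonal projection in $L^2(\mu)$ that fixes $f^\star$, so
\[
\|\psi-f^\star\|_\mu\le\|\bar h-f^\star\|_\mu+\eps\le\|h-f^\star\|_\mu+\eps .
\]
Any learner that outputs one of these networks can therefore be made exactly invariant while keeping, up to $\eps$, the whole statistical benefit of group averaging.
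\end{remark}

\subsection{Optimality of the Exponent}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that the following holds whenever $k\ge80$ and $d\ge k^2$. There exist a finite group $G\le O(d)$, a $G$-invariant distribution $\mu\in\cP_\sigma$, and a neuron $h(x)=\cos(\ip wx+b)$ with $\|w\|\le2\sqrt k$, for which every equivariant network $\psi$ with $\|\psi-\bar h\|_\mu\le\eps$ has width at least $d^{ck}$.
\end{theorem}

On the same instance, Theorem~\ref{thm:main} gives width $d^{O(k)}$. Without the invariance requirement, $O(\eps^{-2})$ sampled neurons suffice. The lower bound also shows that the noise in \eqref{eq:class} is needed: for fixed $\eps$, the required exponent diverges as $\sigma\to0$.

\subsection{Dimension-Free Rates for Gaussian Inputs}

\begin{theorem}\label{thm:gauss}
Let $G\le O(d)$ be compact, let $\mu=N(0,I_d)$, and let $h$ be a cosine network with $q$ neurons, mass one and bandwidth $R$. Each of the following approximates $\bar h$ within $\eps$ in $L^2(\mu)$.
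\begin{enumerate}
\item[(a)] A linear combination of matrix neurons of size at most $N=(R/\eps)^{O(\log(1/\eps))}$. It can be constructed with probability $1-\delta$ in time $\poly(d,q,N,\log(1/\delta))$.
\item[(b)] For fixed $R$ and $\eps\to0$, a polynomial equivariant network of width $\eps^{-2-o(1)}$ with $O_R(\log^2(1/\eps))$ layers. The bounds are uniform in $G$, $d$ and $q$.
\end{enumerate}
\end{theorem}

The reduction behind Corollary~\ref{cor:nets}(a) has mass and bandwidth $\poly(1/\eps)$. Part (a) thus gives width $\eps^{-O(\log(1/\eps))}$ for ReLU networks of path norm one.

\paragraph{Scope of the results.}
Invariance holds at every input, while accuracy is measured in $L^2(\mu)$. Running times count real operations. Theorem~\ref{thm:lower} concerns networks with equivariant layers and does not rule out other invariant algorithms, such as canonicalization. Theorem~\ref{thm:gauss}(b) bounds the size of the network only.

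\section{Conclusion}

On smoothed sub-Gaussian inputs, a two-layer network can be made exactly invariant under any compact orthogonal group at a cost of $d^{O(\sigma^{-2}\log(1/\eps))}$ for polynomially bounded parameters, and equivariant layers cannot do better. For Gaussian inputs the width is dimension-free. We do not know whether width $\poly(1/\eps)$ suffices there for ReLU networks, as it does for networks of bounded bandwidth.

\appendix

\section{Preliminaries on Averaging and Hermite Expansions}

\paragraph{Exact averages.}
For an orthogonal representation $\pi$, the matrix $\E_g\pi(g)$ is the orthogonal projection onto the fixed subspace. The following variant of \citet[Proposition~4.1]{stjj26}, in the spirit of \citet{ar94}, reduces its computation to a linear system.

\begin{lemma}\label{lem:avg}
Let $\pi$ have dimension $n$, and let $t\ge\log_2(n/\delta)$. With probability at least $1-\delta$, every vector fixed by $t$ independent Haar samples is fixed by $G$.
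\end{lemma}

\begin{proof}
Restrict $\pi$ to the orthogonal complement of the fixed subspace. There, $\E_g\|(v+\pi(g)v)/2\|^2=\|v\|^2/2$. Hence $M=\prod_{j\le t}(I+\pi(g_j))/2$ satisfies $\E\|M\|_F^2\le n2^{-t}$. A nonzero common fixed vector would force $\|M\|_F\ge1$. Apply Markov's inequality.
\end{proof}

\paragraph{Hermite expansions.}
For a tensor $F$ of order $j$, put $F(x)=\ip F{x^{\otimes j}}$. Let $\mathsf H(F)$ be the projection of this polynomial onto the Hermite polynomials of degree exactly $j$, in $L^2(N(0,I))$. Let $\Tr^lF$ be the average of the contractions of $F$ over all choices of $l$ disjoint pairs of indices. We use the standard facts \citep[Chapter~3]{janson97} that $\|\mathsf H(F)\|_{L^2}\le\sqrt{j!}\,\|F\|$ and
\begin{equation}\label{eq:wick}
\frac{F(x)}{j!}=\sum_{0\le l\le j/2}\frac1{2^ll!}\,\frac{\mathsf H(\Tr^lF)}{(j-2l)!},
\qquad
e^{i\ip wx}=e^{-\|w\|^2/2}\sum_{j\ge0}\frac{i^j\,\mathsf H(w^{\otimes j})}{j!}.
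\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:sweep}}

Inductively, $C_j$ commutes with $\pi_j$. The range of $Q_j$ is therefore stable, and $\rho_j$ is an orthogonal representation. Since $\Tr C_j=\|u_{j-1}\|^2\le1$, its dimension is at most $1/\tau$. This proves the first two claims.

Define equivariant isometric embeddings by $E_0=1$ and $E_j=(E_{j-1}\otimes I)Q_j$. The part discarded at step $j$ is
\[
z_j=(E_{j-1}\otimes I)(I-Q_jQ_j^\top)v_j .
\]
Write $gz_j$ for $\pi(g)^{\otimes j}z_j$. The choice of $Q_j$ gives $\E_g(gz_j)(gz_j)^\top\preceq\tau I$. From $E_{j-1}u_{j-1}\otimes y=E_ju_j+z_j$ we obtain
\[
y^{\otimes T}=E_Tu_T+\sum_{j=1}^Tz_j\otimes y^{\otimes(T-j)}.
\]
Apply $g$ and pair with $F$. The first term gives a function in $U$, or in its complexification. For the $j$th term of the sum, view $F$ as a matrix $F_j$ whose columns are indexed by its first $j$ indices. Since $\|y\|=1$, the pairing has modulus at most $\|F_j\,gz_j\|$, and $\E_g\|F_j\,gz_j\|^2\le\tau\|F\|^2$. The triangle inequality finishes the proof. \qed

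\subsection{Proof of Proposition~\ref{prop:core}}

Let $g,g'$ be independent Haar elements, and put $\ell=\|gw-g'w\|$. For each fixed $g$, we have $\Pr_{g'}[\ell\le r]=\kappa(w)$. By \eqref{eq:class},
\[
\E_x\bigl|\E_ge^{is_x(g)}\bigr|^2=\E_{g,g'}\E_xe^{i\ip{gw-g'w}x}\le\kappa(w)+e^{-\sigma^2r^2/2}=\kappa(w)+\eps^2/4 .
\]
This proves (a). For (b), assume $\kappa(w)\ge\eps^2/4$, and note that $\eps^2/4\ge e^{-r^2}$.

\medskip\noindent\textbf{Step 1: A partition of unity.}
Put $p=84R_1^2$, so that $T=p+D$, and define
\[
K(g,g')=\ip{\pi(g)y}{\pi(g')y}^p=\Bigl(1-\frac{\ell^2}{4R_1^2}\Bigr)^p .
\]
Since $\ell\le2R_1$, we have $0\le K\le e^{-21\ell^2}$. If $\ell\le r\le R_1$, then $K\ge e^{-42r^2}$, because $1-a\ge e^{-2a}$ on $[0,1/4]$. By Haar invariance, $Z:=\E_{g'}K(g,g')$ does not depend on $g$, and
\begin{equation}\label{eq:Z}
Z\ge\kappa(w)e^{-42r^2}\ge e^{-43r^2}.
\end{equation}

\medskip\noindent\textbf{Step 2: Gluing local expansions.}
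Fix $x$. Write $s=s_x$ and $\Delta=s(g)-s(g')$. For $t\in[0,1]$, define
\[
f_t(g)=\frac1Z\,\E_{g'}\Bigl[K(g,g')\,e^{its(g')}\sum_{j<D}\frac{(it\Delta)^j}{j!}\Bigr],
\qquad
\omega_x(g)=\frac1Z\,\E_{g'}\Bigl[K(g,g')\frac{|\Delta|^D}{D!}\Bigr].
\]
Then $f_0=1$, and Taylor's theorem gives $|f_1-e^{is}|\le\omega_x$. Differentiating in $t$ gives
\begin{equation}\label{eq:res}
\partial_tf_t-isf_t=-\frac1Z\,\E_{g'}\Bigl[K\,e^{its(g')}\frac{(i\Delta)^Dt^{D-1}}{(D-1)!}\Bigr],
\qquad\text{so}\qquad
|\partial_tf_t-isf_t|\le Dt^{D-1}\omega_x .
\end{equation}
By \eqref{eq:class}, the $L^2(\mu)$ norm of $|\Delta|^D$ is at most $(\sqrt{2D}\,\ell)^D$. We also have $\ell^De^{-21\ell^2}\le(D/(42e))^{D/2}$ and $D!\ge(D/e)^D$. Minkowski's inequality, applied for each $g$, now yields
\begin{equation}\label{eq:rem}
\bigl(\E_x\|\omega_x\|_G^2\bigr)^{1/2}\le Z^{-1}(e/21)^{D/2}\le e^{43r^2-D}\le e^{-r^2}\le\eps/4 .
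\end{equation}
Here we used \eqref{eq:Z}, $21>e^3$ and $D\ge44r^2$.

\medskip\noindent\textbf{Step 3: The glued function is close to $U$.}
Fix $g'$ and regard each factor in $f_t$ as a polynomial in $\pi(g)y$. The kernel $K$ is a product of $p$ linear forms of norm one. Since $y_0\ge1/\sqrt2$, the constant $1$ is a linear form of norm at most $\sqrt2$. The difference $\Delta$ is the linear form with coefficients $(-s(g')/y_0,\sqrt2R_1x)$, whose norm is at most $2R_1\|x\|$.

Pad $\Delta^j$ with $D-j$ copies of the constant form. This writes $f_t(g)=\ip F{(\pi(g)y)^{\otimes T}}$ with
\[
\|F\|\le eZ^{-1}\bigl(2R_1(1+\|x\|)\bigr)^D .
\]
Let $\theta_x=(1+R_1\|x\|)\sup_t\|f_t-Pf_t\|_G$. Proposition~\ref{prop:sweep} and $Z^{-1}\le e^D$ give
\[
\theta_x\le2T\sqrt\tau\,e^D\bigl(2R_1(1+\|x\|)\bigr)^{D+1}.
\]
Applying \eqref{eq:class} to each coordinate shows that the $L^{2D+2}(\mu)$ norm of $1+\|x\|$ is at most $1+\sqrt{(2D+2)d}\le3\sqrt{Dd}$. By the choice of $\tau$,
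\begin{equation}\label{eq:theta}
(\E_x\theta_x^2)^{1/2}\le\eps/2 .
\end{equation}

\medskip\noindent\textbf{Step 4: Comparison with the matrix neuron.}
Write $J=J(x)$ and $v_t=Pf_t-e^{itJ}1$. Since $1\in U$, we have $v_0=0$. Moreover,
\[
\partial_tv_t=iJv_t+iP\bigl(s\,(f_t-Pf_t)\bigr)+P(\partial_tf_t-isf_t).
\]
The operator $J$ is self-adjoint, so $e^{itJ}$ is unitary. Integrating the derivative of $e^{-itJ}v_t$, and using \eqref{eq:res} and $|s|\le R_1\|x\|$, we get
\[
\|v_1\|_G\le R_1\|x\|\sup_t\|f_t-Pf_t\|_G+\|\omega_x\|_G .
\]
Consequently,
\[
\|e^{iJ}1-e^{is}\|_G\le\|v_1\|_G+\|Pf_1-f_1\|_G+\|f_1-e^{is}\|_G\le\theta_x+2\|\omega_x\|_G .
\]
Part (b) follows from \eqref{eq:rem} and \eqref{eq:theta}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1: Implementation.}
Put $\rho=1\oplus\rho_T$, $u=(1,u_T)$ and $\Gamma=\E_g\rho(g)uu^\top\rho(g)^\top$. The range of $\Gamma$ is the span of the orbit of $u$. Restrict $\rho$ to this range. Since $\Gamma$ commutes with $\rho$, the coordinates of $\varphi(g)=\rho(g)\Gamma^{-1/2}u$ form an orthonormal basis of $U$.

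Each of $C_j$, $\Gamma$, $\one$ and the coefficient tensor of $J$ is the average of a known vector in a known representation of dimension $O(d^2/\tau^2)$. We compute these $T+3$ averages by Lemma~\ref{lem:avg}, with fresh samples each time. By Hoeffding's inequality, $O(\eps^{-4}\log(2q/\delta))$ further samples suffice to estimate each $\kappa(w_j)$. A union bound makes all steps correct with probability $1-\delta$. Since $T$ and $1/\tau$ are at most $(dRk)^{O(k)}$, the size and time bounds follow.

\medskip\noindent\textbf{Step 2: Invariance and regularity.}
For $\gamma\in G$, we have $\varphi(\gamma g)=\rho(\gamma)\varphi(g)$. Substituting $\gamma g$ for $g$ in the definitions of $J(\gamma x)$ and $\one$ gives \eqref{eq:neuron}. Also $\|\one\|=1$, because $1\in U$, so each matrix neuron is bounded by one. As a compression of multiplication by $s_x$, the matrix $J(x)$ has operator norm at most $\|w\|\|x\|$. The Lipschitz bound follows from the linearity of $J$ and the inequality $\|e^{iA}-e^{iA'}\|\le\|A-A'\|$ for symmetric $A,A'$.

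\medskip\noindent\textbf{Step 3: Accuracy.}
The average of the original neuron is $\operatorname{Re}(e^{ib}\E_ge^{is_x(g)})$. If the algorithm returns zero, then $\kappa(w)\le3\eps^2/4$, and Proposition~\ref{prop:core}(a) bounds the error by $\eps$. Otherwise $\kappa(w)\ge\eps^2/4$, the output equals $\operatorname{Re}\bigl(e^{ib}\E_g(e^{iJ(x)}1)(g)\bigr)$, and Proposition~\ref{prop:core}(b) gives the same bound. Sum these bounds with weights $|a_j|$. \qed

\subsection{Proof of Corollary~\ref{cor:nets}}

The class $\cP_\sigma$ is closed under orthogonal maps. Hence a bound on $\sup_\mu\|h-h'\|_\mu$ gives the same bound on $\sup_\mu\|\bar h-\bar h'\|_\mu$. It suffices to approximate $h$ by a cosine network $h'$, and then apply Theorem~\ref{thm:main} with accuracy $\eps/(2B)$, where $B\ge1$ bounds the mass of $h'$.

For (a), subtract a constant so that $\eta(0)=0$; constants are matrix neurons with $J=0$. Let $M=\lceil32/\eps\rceil$, and let $\Lambda$ be the $4M$-periodic triangle wave that equals the identity on $[-M,M]$. Then $|\eta(t)-\eta(\Lambda(t))|\le2t^2/M$. At $t=\ip ux$, this has $L^2(\mu)$ norm at most $8/M\le\eps/4$.

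The function $\eta\circ\Lambda$ is periodic, $1$-Lipschitz and bounded by $M$. Interpolate it linearly on a grid of mesh at most $\eps/8$, and convolve with a Jackson kernel of degree $O(M/\eps)$. By Jackson's theorem \citep[Chapter~7]{dl93}, this gives an explicit trigonometric polynomial with uniform error at most $\eps/4$. Its bandwidth, mass and number of terms are $\poly(1/\eps)$. This proves (a).

For (b), let $A\ge1$ bound the $\ell_1$ norms, and let $\eps'$ be a small constant multiple of $\eps$. The construction above approximates each first-layer unit within $\eps'$ by a cosine network with parameters $\poly(R/\eps)$. The approximation takes values in $[-1,1]$, since the Jackson kernel is a probability density.

The function tanh is bounded and analytic on $|\operatorname{Im}z|\le1$. Its truncated Chebyshev series, slightly rescaled, is therefore a polynomial of degree $O(\log(1/\eps))$ that maps $[-A,A]$ to $[-1,1]$ with error at most $\eps'$. The absolute sum of its coefficients is $\poly(1/\eps)$. Substitute this polynomial in the later layers. The $L^2(\mu)$ errors satisfy $e_{l+1}\le Ae_l+\eps'$, so the output error is at most $\eps/2$.

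Under multiplication of cosine networks, mass is submultiplicative and bandwidth is subadditive. At constant depth, the resulting mass, bandwidth and number of terms are thus $\exp(\log^{O(1)}(qR/\eps))$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Step 1: The group.}
Let $n=2\lfloor k/40\rfloor$, so that $n\ge4$ and $k/40\le n\le k/20$. There is a universal $\gamma>0$ and a $3$-regular graph $([n],E)$ whose edge boundaries satisfy $|\partial A|\ge\gamma\min(|A|,n-|A|)$ for all $A\subseteq[n]$. For large $n$ this follows from \citet{bollobas88}, and for bounded $n$ any connected cubic graph will do.

Let $m$ be the largest even integer with $nm^3\le d$. Since $d/n\ge20\sqrt d$, we have $m\ge\max(2,d^{1/6})$. An input consists of tensors $x_v\in(\R^m)^{\otimes3}$ for $v\in[n]$, with one index for each edge at $v$. For each edge, the group of signed permutations of $\R^m$ acts simultaneously on the corresponding index at both endpoints. Let $G$ be the image of the product of these groups. It acts trivially on the remaining $d-nm^3$ coordinates.

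For $s\in\{\pm1\}^n$, let $s\cdot x$ be obtained by multiplying each $x_v$ by $s_v$. Write $s^A=\prod_{v\in A}s_v$.

\medskip\noindent\textbf{Step 2: A gap in the Fourier spectrum of each layer.}
Consider a network of width $W<m^{\gamma n/3}$. Fix $x$, and let $z$ be any equivariant map into a representation of dimension at most $W$. Define $\widehat z(A)=\E_s[s^Az(s\cdot x)]$, with $s$ uniform. We claim that
\begin{equation}\label{eq:gap}
\widehat z(A)=0\qquad\text{whenever } n/3\le|A|\le2n/3 .
\end{equation}
For $\zeta\in\{\pm1\}^E$, the group element $(\zeta_eI)_{e\in E}$ multiplies $x_v$ by $\prod_{e\ni v}\zeta_e$. By equivariance, it multiplies $\widehat z(A)$ by $\prod_{e\in\partial A}\zeta_e$. These elements are central, so the vectors transforming in this way form a subrepresentation.

Suppose that this subrepresentation is nonzero. It then contains a joint eigenvector of all the diagonal sign matrices. Its character is given by sets $S_e\subseteq[m]$, with $|S_e|$ odd for $e\in\partial A$. Since $m$ is even, each odd set has at least $m$ images under permutations. Permuting independently on each edge gives at least $m^{|\partial A|}$ eigenvectors with distinct characters. Hence $W\ge m^{|\partial A|}$, and expansion gives \eqref{eq:gap}.

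\medskip\noindent\textbf{Step 3: Narrow networks ignore the signs.}
We show by induction that, for each layer, the function $s\mapsto z(s\cdot x)$ has Fourier degree less than $n/3$. The input has degree at most $1<n/3$. A layer of type (L1) has degree less than $2n/3$, and hence less than $n/3$ by \eqref{eq:gap}.

For type (L2), the entrywise or matrix powers $z^j$ are equivariant maps into the same representation as $z$. Each is a product of $z$ and $z^{j-1}$, so the same argument applies to them in turn. The activation agrees with a polynomial on the finitely many entries or eigenvalues that occur as $s$ varies. This completes the induction.

The output $\psi$ lies in the trivial representation. Thus $\widehat\psi(A)\ne0$ forces $\partial A=\emptyset$, and connectivity together with $|A|<n/3$ forces $A=\emptyset$. We conclude that
\begin{equation}\label{eq:blind}
\psi(s\cdot x)=\psi(x)\qquad\text{for all } s \text{ and } x .
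\end{equation}

\medskip\noindent\textbf{Step 4: The distribution.}
Draw $s\in\{\pm1\}^n$ and $a_e\in\{\pm1\}^m$, $e\in E$, uniformly. If $e,e',e''$ are the edges at $v$, set
\[
x_v(j,j',j'')=\tfrac14\,s_v\,a_e(j)\,a_{e'}(j')\,a_{e''}(j'')\,\xi_{v,jj'j''}+\sigma N_{v,jj'j''}.
\]
Here each $N$ is standard Gaussian, and each $\xi$ equals $1$ with probability $3/4$ and $-3$ otherwise. The remaining coordinates are standard Gaussian, and all these variables are independent. Let $\mu$ be the law of $x$. Conditionally on $s$, this law is $G$-invariant.

The noise gives the second condition in \eqref{eq:class}. Given $s$ and the $a_e$, the coordinates are independent and centered, and their bounded parts lie in intervals of length one. Hoeffding's lemma therefore gives $\E e^{\lambda\ip ux}\le e^{\nu\lambda^2/2}$ for unit $u$, with $\nu=5/4$. Use $|t|^p\le(p/(e\lambda))^p(e^{\lambda t}+e^{-\lambda t})$ with $\lambda=\sqrt{p/\nu}$. For $p\ge2$, this yields $\E|\ip ux|^p\le2(p\nu/e)^{p/2}\le p^{p/2}$. So $\mu\in\cP_\sigma$.

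\medskip\noindent\textbf{Step 5: One neuron detects the parity.}
Let
\[
h(x)=\cos\Bigl(2\pi\sum_vx_v(1,1,1)-\frac{n\pi}2\Bigr).
\]
Its weight vector has norm $2\pi\sqrt n\le2\sqrt k$. Both values of $\xi$ satisfy $e^{i\pi\xi/2}=i$. Without noise, $e^{2\pi ix_v(1,1,1)}$ therefore equals $i\,s_v\prod_{e\ni v}a_e(1)$. Every edge has two endpoints, so the product over $v$ is $i^ns^{[n]}$. Including the noise, and using the conditional invariance of $\mu$, we obtain
\[
\E[\bar h(x)\mid s]=\E[h(x)\mid s]=e^{-2\pi^2\sigma^2n}\,s^{[n]} .
\]
We may assume $\psi\in L^2(\mu)$. The conditional laws of $x$ are images of one another under the sign changes, so \eqref{eq:blind} shows that $\E[\psi(x)\mid s]$ does not depend on $s$. Since $2\pi^2n<k$,
\[
\|\bar h-\psi\|_\mu\ge\E\bigl[s^{[n]}(\bar h(x)-\psi(x))\bigr]=e^{-2\pi^2\sigma^2n}>e^{-\sigma^2k}=\eps .
\]
Accuracy $\eps$ thus requires $W\ge m^{\gamma n/3}\ge d^{\gamma k/720}$. \qed

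\subsection{Proof of Theorem~\ref{thm:gauss}}

\paragraph{Part (a).}
Fix a neuron with weight $w$, and let $C=\E_g(gw)(gw)^\top$. Let $V$ be the span of the eigenvectors of $C$ with eigenvalue greater than $\lambda=\eps^4/(16R^2)$. This space is $G$-stable and has dimension at most $16R^4/\eps^4$. Write $w=w'+w''$ with $w'\in V$ and $w''\perp V$. Gaussian integration gives
\begin{align*}
&\E_x\Bigl|\E_ge^{i\ip{gw}x}-e^{-\|w''\|^2/2}\,\E_ge^{i\ip{gw'}x}\Bigr|^2\\
&\qquad=\E_{g,g'}\,e^{-\|gw'-g'w'\|^2/2}\Bigl(e^{\ip{gw''}{g'w''}-\|w''\|^2}-e^{-\|w''\|^2}\Bigr)
\le\E_{g,g'}|\ip{gw''}{g'w''}| ,
\end{align*}
because the exponential is $1$-Lipschitz on $(-\infty,0]$. The second moment of the last inner product is the trace of $C^2$ on $V^\perp$, which is at most $\lambda R^2$. The display is thus at most $\eps^2/4$. Now apply Theorem~\ref{thm:main} on $V$ with $\sigma=1$ and accuracy $\eps/2$, and sum over the neurons.

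\paragraph{Part (b).}
We approximate the Hermite coefficients by tensor trains. Evaluating a tensor train creates Hermite terms of lower degree, which we cancel from the top degree downward.

\medskip\noindent\textbf{Step 1: A class of tensors.}
Let $\cC_0=[-1,1]$. For $j\ge1$, let $\cC_j$ consist of the tensors with entries $F_{i_1\dots i_j}=A_{j,i_j}\cdots A_{1,i_1}$ of the following kind. The \emph{cores} $A_{l,i}:H_{l-1}\to H_l$ map between finite-dimensional orthogonal representations, with $H_0=H_j=\R$ trivial. Each map $(x,v)\mapsto\sum_ix_iA_{l,i}v$ is equivariant, and
\begin{equation}\label{eq:cores}
\sum_iA_{l,i}^\top A_{l,i}\preceq I,\qquad \sum_iA_{l,i}A_{l,i}^\top\preceq I .
\end{equation}
Such a tensor has $\|F\|\le1$, and $F(x)$ is computed by $j$ layers of type (L1). Composing a core on either side with an equivariant map of norm at most one preserves \eqref{eq:cores}. The class has four properties.

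\emph{It is symmetric and convex.} For a combination with weights $\alpha$ and $1-\alpha$, take direct sums of the cores and attach the unit vector $(\sqrt\alpha,\sqrt{1-\alpha})$ at both ends.

\emph{It contains $\E_g(gu)^{\otimes j}$ whenever $\|u\|\le1$.} Compress multiplication by $(gu)_i$ to the polynomials of degree at most $j$ in $gu$, viewed inside $L^2(G)$. Attach the constant function at both ends. Condition \eqref{eq:cores} follows from $\sum_i(gu)_i^2\le1$.

\emph{It satisfies $\Tr^l\cC_j\subseteq\cC_{j-2l}$.} To contract positions $a<b$, replace their cores by the maps $v\mapsto\sum_iA_{a,i}v\otimes e_i$ and $v\otimes e_i\mapsto A_{b,i}v$, and tensor the intermediate cores with $I_d$. The two new maps are equivariant and have norm at most one by \eqref{eq:cores}. Absorb them into neighboring cores. Then iterate and use convexity.

\emph{For every $\tau>0$, each $F\in\cC_j$ is within $j\sqrt\tau$ of a member of $\cC_j$ whose interior spaces have dimension at most $1/\tau$.} At position $l$, flatten $F$ as $YX$, where $X$ collects the products of the first $l$ cores and $Y$ those of the others. By \eqref{eq:cores}, $\|X\|_F\le1$ and $\|Y\|_F\le1$. Let $\Pi$ project onto the eigenvectors of $XX^\top$ with eigenvalue above $\tau$. It is equivariant, has rank at most $1/\tau$, and satisfies $\|Y(I-\Pi)X\|_F\le\sqrt\tau$. Insert such a projection at each position in turn.

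\medskip\noindent\textbf{Step 2: Cancelling lower degrees.}
By \eqref{eq:wick} and the first two properties, $\bar h=\sum_j\mathsf H(F_j)/j!$ with $F_j\in R^j\cC_j$. Choose the least $L$ with $\sum_{j>L}R^{2j}/j!\le\eps^2/4$. For fixed $R$, we have $L=O(\log(1/\eps)/\log\log(1/\eps))$. Put $\tau=\eps^2/(100R^{2L})$.

For $j=L,L-1,\dots,0$, define
\[
S_j=F_j-\sum_{l\ge1,\ j+2l\le L}\frac{\Tr^l\widetilde S_{j+2l}}{2^ll!},
\]
where $\widetilde S_j$ is the truncation of $S_j$ given by the fourth property at scale $3R^L$. Since $\sum_{l\ge1}1/(2^ll!)=\sqrt e-1<2/3$, induction shows that $S_j$ and $\widetilde S_j$ both lie in $3R^L\cC_j$. The truncation is therefore well defined, and $\|S_j-\widetilde S_j\|\le3R^Lj\sqrt\tau$.

Set $\psi(x)=\sum_{j\le L}\widetilde S_j(x)/j!$. By \eqref{eq:wick}, its Hermite component of degree $j\le L$ is $\mathsf H(F_j+\widetilde S_j-S_j)/j!$. Hence
\[
\|\psi-\bar h\|_\mu^2\le9R^{2L}\tau\sum_j\frac{j^2}{j!}+\frac{\eps^2}4=\Bigl(\frac{18e}{100}+\frac14\Bigr)\eps^2<\eps^2 .
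\]
The network has $O(L^2)$ layers and width at most $1/\tau=100R^{2L}\eps^{-2}=\eps^{-2-o(1)}$. \qed

\end{document}
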